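\documentclass[reprint,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\mk}{\mathsf{m}}

\begin{document}
\title{A Zeno effect in quantum mechanical data assimilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit of frequent observations in quantum mechanical data assimilation (QMDA) is studied for smooth volume-preserving flows on tori. The filter uses the projective analysis step, the Fourier modes $|k|\le R$, a fixed time window, and fixed bins whose boundaries are almost surely crossed transversally. As the observation interval $\Delta t$ tends to zero, QMDA is shown to approach the Bayesian posterior whenever $R\,\Delta t\to\infty$. For linear flows this condition is sharp. When $R\,\Delta t\to\tau\in(0,\infty)$, their passage through the first bin boundary is solved exactly by a Wiener--Hopf factorization. The filter underestimates the probability of the first change of bin by a factor strictly between $1/2$ and $1$. After a single crossing, it reports the Bayesian posterior reweighted by $w(\tau v_\perp)$, where $v_\perp$ is the normal crossing speed and $w$ is an explicit universal function with $w(\epsilon)\sim\epsilon^3/4$ at zero. As $\tau\to0$, crossing points are therefore weighted by the fourth power of the normal speed, where Bayes' theorem gives the first power. This leads to ergodic linear flows on the 2-torus for which, with probability close to one, QMDA is nearly certain of the wrong forecast, while the same filter given fewer observations is nearly certain of the right one.
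\end{abstract}

\maketitle

\section{Introduction}

A sequential data assimilation scheme alternates between forecasting the state of a dynamical system and correcting the forecast with an observation. In quantum mechanical data assimilation (QMDA), introduced by Giannakis \cite{Giannakis19}, the state is a density operator, the forecast is made by the Koopman operator, and the correction is a von Neumann measurement of the bin that contains the observed value. In infinite dimensions this procedure reproduces Bayes' theorem. The computable scheme is obtained by compressing all operators to the span of $L$ basis functions.

The convergence theory in Ref.~\cite{Giannakis19} lets first the amount of training data and then $L$ tend to infinity, at a fixed observation interval $\Delta t$. The operator-algebraic extension in Ref.~\cite{FreemanEtAl23} uses the same order of limits. The framework has since been applied to closure \cite{FreemanEtAl24}, surveyed \cite{GiannakisMontgomery26}, and compared with transfer-operator filters \cite{DonnoEtAl26}. To our knowledge, it has not been determined to what extent the convergence is uniform in $\Delta t$.

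Two considerations pull in opposite directions here. Additional observations cannot make a Bayesian forecast worse on average. On the other hand, the compressed scheme is a finite-dimensional quantum system, and such systems are subject to the Zeno effect when they are measured often \cite{MisraSudarshan77}. In this work we locate the transition between the two behaviors, for Fourier truncation at wavenumber $R\asymp L^{1/d}$ on the $d$-torus, a fixed time window, and fixed bins that are almost surely crossed transversally. There are three results.
\begin{enumerate}[(i), wide]
\item For every smooth volume-preserving flow, QMDA is consistent if $R\,\Delta t\to\infty$. It can thus assimilate $o(L^{1/d})$ observations per unit time.
\item For every linear flow that crosses a bin boundary with positive probability, this rate cannot be improved. This includes the circle rotation studied in Ref.~\cite{Giannakis19}. At the critical rate we compute the forecast of the first crossing, and the posterior after a single crossing, in terms of two explicit universal functions.
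\item For suitable linear flows on the 2-torus, the resulting error in a forecast probability is arbitrarily close to one.
\end{enumerate}
In (ii) and (iii) the basis consists of exact Koopman eigenfunctions and all matrix elements are exact. The failure comes entirely from the analysis step.

The paper is organized as follows. Section~\ref{secSetup} describes the filter and states the consistency theorem. Section~\ref{secCritical} states the limit at the critical rate, and Section~\ref{secExample} applies it to a flow on the 2-torus. In Section~\ref{secExact}, we solve the one-dimensional problem that determines the universal functions. Section~\ref{secDiscussion} discusses related work and the scope of the results, and Section~\ref{secConclusions} concludes. The two limit theorems are proved in Appendices~\ref{appConsistency} and~\ref{appCritical}.

\section{\label{secSetup}Data assimilation with frequent observations}

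Let $M=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure $\mu$, and let $\Phi^t$ be the flow of a smooth divergence-free vector field $v$. We call the flow \emph{linear} if $v$ is constant. The Koopman operators on $L^2(\mu)$ are $U^tf=f\circ\Phi^t$. A smooth function $h:M\to\mathbb R$ and a partition of $\mathbb R$ into nondegenerate intervals $\Xi_0,\ldots,\Xi_{S-1}$ define the bins $M_i=h^{-1}(\Xi_i)$. Let $\Sigma$ be the preimage under $h$ of the endpoints of these intervals. We assume throughout:
\begin{itemize}
\item[(T)] Almost every trajectory meets $\Sigma$ only at points where $v\cdot\nabla h\ne0$.
\end{itemize}
By Sard's theorem, applied to $(\sigma,t)\mapsto\Phi^{-t}(\sigma)$, this holds if $\nabla h$ has no zeros on $\Sigma$. For $d\ge2$, finitely many zeros may be allowed.

Let $\Pi$ be the orthogonal projection onto the $L$ modes $e^{ik\cdot x}$ with $|k|\le R$. These are the leading eigenfunctions of the heat kernel. We write $Q^\perp=1-Q$ for any projection $Q$. The forecast and analysis steps of Ref.~\cite{Giannakis19} are, up to normalization,
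\begin{equation}\label{eqCycle}
\rho\mapsto(\Pi U^{\Delta t}\Pi)^*\rho\,(\Pi U^{\Delta t}\Pi),\qquad \rho\mapsto E_i\rho E_i,\qquad E_i=\Pi\,1_{M_i}\Pi,
\end{equation}
where $i$ is the observed bin. A state $\rho$ assigns probability $\operatorname{tr}(E_i\rho)$ to bin $i$. The initial state is the projection onto the constant function $1$.

Fix $T>0$, and observe at the times $j\delta$, $0\le j\le n$, where $\delta=\Delta t=T/n$. An initial condition $x$, drawn from $\mu$, produces the \emph{record} $y(x)=(y_0,\ldots,y_n)$ with $\Phi^{j\delta}(x)\in M_{y_j}$. Let $C_y$ be the set of initial conditions with record $y$.

It is convenient to pull all vectors back to time zero. Let $P_j^i$ be multiplication by $1_{M_i}\circ\Phi^{j\delta}$, and put
\begin{equation}\label{eqK}
\Pi_j=U^{j\delta}\Pi U^{-j\delta},\qquad K_y=(\Pi_nP_n^{y_n}\Pi_n)\cdots(\Pi_0P_0^{y_0}\Pi_0),\qquad\psi_y=K_y1.
\end{equation}
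The QMDA state $\hat\rho_y$ at time $T$ is the pure state along $U^{-T}\psi_y$. The Bayesian state $\rho_y$ is the pure state along $U^{-T}1_{C_y}$. For a bounded function $f$ of the initial condition, the QMDA estimate is
\begin{displaymath}
\langle f\rangle_y=\langle\psi_y,f\psi_y\rangle/\|\psi_y\|^2 .
\end{displaymath}
If a normalizing factor vanishes, the state may be defined arbitrarily. For a linear flow this does not happen on records of positive probability, because $\Pi_j=\Pi$ and a nonzero trigonometric polynomial vanishes only on a null set. In that case, the forecast probability of bin $i$ at a time $t>T$ is $\langle1_{M_i}\circ\Phi^t\rangle_y$.

A \emph{crossing} is a time in $[0,T]$ at which the trajectory meets $\Sigma$, and a \emph{switch} is an index $j$ with $y_j\ne y_{j-1}$. Almost every $x$ has finitely many crossings, and for large $n$ its switches are the first observations following them. If $j$ is the first switch of $y(x)$, define
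\begin{displaymath}
\mathcal R(x)=\frac{\text{QMDA probability of }y_j\text{ given }y_0,\ldots,y_{j-1}}{\mu(y_j\mid y_0,\ldots,y_{j-1})},
\end{displaymath}
and set $\mathcal R(x)=1$ if there is no switch. In the terminology of Ref.~\cite{Giannakis19}, $-\log_2\mathcal R$ is the ignorance of QMDA at the first switch in excess of the Bayesian ignorance.

\begin{thm}\label{thmConsistency}
Assume (T), and let $n\to\infty$ with $R\,\Delta t\to\infty$. Then
\begin{equation}\label{eqConsistency}
\sum_y\|\psi_y-1_{C_y}\|^2\to0.
\end{equation}
Consequently, the trace norm $\|\hat\rho_{y(x)}-\rho_{y(x)}\|_1$ tends to zero in $L^2(\mu)$, and $\mathcal R\to1$ in measure.
\end{thm}

The quantity $R\,\Delta t$ may diverge arbitrarily slowly. The condition is the reverse of a Courant condition: between observations, the flow should travel many wavelengths of the highest retained mode.

\section{\label{secCritical}The critical observation rate}

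Let now the flow be linear. Denote by $A^+$ the set of initial conditions with at least one crossing, and by $A\subseteq A^+$ the set with exactly one. For $x\in A^+$, let $t_1(x)$ be the first crossing, and let $i_0(x)$ and $i_1(x)$ be the bins before and after it. Put
\begin{displaymath}
\mk(x)=(i_0,i_1,t_1),\qquad v_\perp(x)=\frac{|v\cdot\nabla h|}{|\nabla h|}\bigl(\Phi^{t_1}(x)\bigr).
\end{displaymath}
The triple $\mk$ is what continuous observation reveals about the first crossing. It need not determine the normal speed $v_\perp$. We write $\mathbb E_A$ and $\mathbb E_{A^+}$ for expectation under $\mu$ conditioned on these sets. Statements about either set are vacuous if that set is null.

As $n\to\infty$, the points outside $A$ whose records have exactly one switch have vanishing measure. On $A$, the record is $\mk$ with $t_1$ rounded to the observation grid. Hence the Bayesian estimate satisfies
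\begin{equation}\label{eqBayes}
\mathbb E(f\mid y)\to\mathbb E_A(f\mid\mk)\quad\text{in measure on }A.
\end{equation}

\begin{thm}\label{thmCritical}
Let $p$ and $w$ be the functions on $(0,\infty)$ defined in~\eqref{eqPW} below, which do not depend on the system. Consider a linear flow satisfying (T), and let $n\to\infty$ with $R\,\Delta t\to\tau\in(0,\infty)$.
\begin{enumerate}[(a), wide]
\item In measure on $A^+$,
\begin{displaymath}
\mathcal R\to\mathbb E_{A^+}\bigl(p(\tau v_\perp)\mid\mk\bigr).
\end{displaymath}
\item For every $f\in L^\infty(\mu)$, in measure on $A$,
\begin{equation}\label{eqTilt}
\langle f\rangle_{y(x)}\to\frac{\mathbb E_A\bigl(f\,w(\tau v_\perp)\mid\mk\bigr)}{\mathbb E_A\bigl(w(\tau v_\perp)\mid\mk\bigr)}.
\end{equation}
\item For every $\epsilon>0$, we have $1/2<p(\epsilon)<1$ and $0<w(\epsilon)\le2p(\epsilon)-1$. Both functions tend to $1$ as $\epsilon\to\infty$. As $\epsilon\to0$,
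\begin{equation}\label{eqAsymp}
p(\epsilon)=\frac12+O(\epsilon),\qquad w(\epsilon)=\frac{\epsilon^3}{4}\bigl(1+O(\epsilon\log\epsilon^{-1})\bigr).
\end{equation}
\end{enumerate}
\end{thm}

\begin{cor}
Consider a linear flow satisfying (T) with $\mu(A^+)>0$, and integers $n_R$ that tend to infinity with $R$. Then $\mathcal R\to1$ in measure along every sequence with $R,n\to\infty$ and $n\le n_R$ if and only if $n_R=o(R)$.
\end{cor}

\begin{proof}
If $n_R=o(R)$, apply Theorem~\ref{thmConsistency}. Otherwise, $n_R\ge cR$ along a subsequence for some $c>0$. Take $n=\lfloor cR\rfloor$, and apply Theorem~\ref{thmCritical}(a, c) with $\tau=T/c$.
\end{proof}

For a circle rotation with frequency $\omega>0$, all crossings have the same speed. The first switch then costs $-\log_2p(\tau\omega)$ extra bits, which tends to exactly one bit as $\tau\to0$, while the weight in~\eqref{eqTilt} cancels.

In higher dimensions the weight need not cancel. In terms of the crossing point $\sigma\in\Sigma$ and the crossing time, $d\mu=(2\pi)^{-d}v_\perp\,d\sigma\,dt_1$, where $d\sigma$ is surface measure. On the crossing points compatible with the record, Bayes' theorem therefore gives a law proportional to $v_\perp\,d\sigma$. By~\eqref{eqTilt}, QMDA gives $v_\perp w(\tau v_\perp)\,d\sigma$. By~\eqref{eqAsymp}, the normalized limit of the latter as $\tau\to0$ is proportional to $v_\perp^4\,d\sigma$.

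\section{\label{secExample}Demonstration for a linear flow on the 2-torus}

The weight in~\eqref{eqTilt} favors fast crossings. It can thus make a rare fast crossing appear more likely than a common slow one.

\begin{thm}\label{thmExample}
For every $\tau_0>0$ and $\eta>0$, there are an ergodic linear flow on the 2-torus, a trigonometric polynomial $h$ with two bins of mass $1/2$ satisfying (T), a time $T<1$, and a set $A_0$ with $\mu(A_0)>1-\eta$, which have the following property. Let $\hat P(x)$ be the probability that QMDA, having assimilated $y(x)$ on $[0,T]$, forecasts for the bin containing $\Phi^1(x)$. As $n\to\infty$, $\hat P$ converges in measure on $A_0$ to a constant, which is
\begin{enumerate}[(a), wide]
\item greater than $1-\eta$ if $R\,\Delta t\to\infty$;
\item smaller than $\eta$ if $R\,\Delta t\to\tau\in(0,\tau_0]$.
\end{enumerate}
\end{thm}

\begin{proof}
For a small transcendental $\lambda>0$ and positive integers $m_1,m_2$, set
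\begin{displaymath}
h(x)=\sin(m_1x_1)\sin(m_2x_2),\qquad(v_1,v_2)=\Bigl(\frac\pi{m_1},\frac{\pi\lambda}{m_2}\Bigr),\qquad T=1-\lambda,
\end{displaymath}
and let the bins be given by the sign of $h$. The flow and all the sampled maps $\Phi^{T/n}$ are ergodic. Since $\nabla h$ has finitely many zeros on $\Sigma$, (T) holds.

The two factors of $h$ change sign at intervals $1$ and $1/\lambda$. Their first sign changes $t'$ and $t''$ are uniform on $(0,1)$ and $(0,1/\lambda)$, and are independent of each other and of the initial bin. Let $A_0=\{t'<T,\ t''>1\}$, which has measure $(1-\lambda)^2$. Within $A$, this is the event that the trajectory lies in bin $i_1$ at time $1$.

A point of $A$ crosses either with speed $v_1$, when $t'<T<t''$, or with speed $v_2$, when $t''<T<t'$. Per unit of crossing time, these alternatives have mass $1-\lambda T$ and $\lambda^2$. The set $A_0$ is part of the first alternative, and has mass $1-\lambda$ per unit of crossing time. Apply~\eqref{eqTilt} to $f=1_{M_i}\circ\Phi^1$ for $i=0,1$. On $A_0$ this gives
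\begin{equation}\label{eqExample}
\hat P\to\frac{1-\lambda}{1-\lambda T+\lambda^2\,w(\tau v_2)/w(\tau v_1)}.
\end{equation}
If $R\,\Delta t\to\infty$, Theorem~\ref{thmConsistency} and~\eqref{eqBayes} give the same expression with the ratio of weights replaced by $1$, namely $(1-\lambda)/(1-\lambda+2\lambda^2)$. Fix $\lambda$ so that this number and $\mu(A_0)$ exceed $1-\eta$.

Next, fix $m_2$ so large that $\epsilon^3/8\le w(\epsilon)\le\epsilon^3/2$ for $\epsilon\le\tau_0v_2$. For $v_1\le v_2$ and all $\tau\le\tau_0$, the ratio of weights in~\eqref{eqExample} is then at least $(v_2/v_1)^3/4$. A sufficiently large $m_1$ gives (b).
\end{proof}

The two cases can be realized with the same sequence of bases, for instance with $n=\lfloor\sqrt R\rfloor$ and $n=\lfloor RT/\tau\rfloor$. It is the additional noiseless observations that reverse the forecast.

\section{\label{secExact}Exact solution of the crossing problem}

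Near a crossing, the natural coordinate at the $j$-th observation is $s=j-t_1(x)/\delta$. For a linear flow $|\nabla t_1|=1/v_\perp$, so a wave $e^{-i\kappa s}$ has local wavenumber $|\kappa|/(v_\perp\delta)$. It is retained by $\Pi$ when $|\kappa|<\tau v_\perp$. This suggests a model in which a band-limited function on the line is repeatedly shifted by one unit and measured to be on the left of the origin, and from some step onward on the right. We solve the model here, and justify the reduction in Appendix~\ref{appCritical}.

\subsection{Products of projections}

The following identity makes errors accumulate through their squares. The case of a constant comparison vector underlies Gao's quantum union bound \cite{Gao15}.

\begin{lem}\label{lemCompare}
Let $Q_1,\ldots,Q_m$ be orthogonal projections, and $\psi_l=Q_l\psi_{l-1}$. Suppose that the comparison vectors $\tilde\psi_0,\ldots,\tilde\psi_m$ satisfy $Q_l\tilde\psi_l=Q_l\tilde\psi_{l-1}$. Then $e_l=\psi_l-\tilde\psi_l$ obeys
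\begin{equation}\label{eqCompare}
\|e_m\|^2+\sum_{l=1}^m\|Q_l^\perp e_{l-1}\|^2=\|e_0\|^2+\sum_{l=1}^m\|Q_l^\perp\tilde\psi_l\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $Q_le_l=Q_le_{l-1}$ and $Q_l^\perp e_l=-Q_l^\perp\tilde\psi_l$. Hence $\|e_l\|^2-\|e_{l-1}\|^2=\|Q_l^\perp\tilde\psi_l\|^2-\|Q_l^\perp e_{l-1}\|^2$. Sum over $l$.
\end{proof}

We call the vectors $Q_l^\perp\tilde\psi_l$ the \emph{residuals}.

\subsection{Factorization}

On $L^2(\mathbb R)$, we use the Fourier transform $\hat f(\kappa)=\int f(s)e^{i\kappa s}\,ds$. The shift $\D f(s)=f(s-1)$ becomes multiplication by $e^{i\kappa}$, and $L^2(\mathbb R_\pm)$ become the Hardy spaces $H^2_\pm$ of the upper and lower half-planes. Write $1_+=1_{[0,\infty)}$, $\theta=1-1_+$, and $\chi=1_{[0,1)}=(\D-1)\theta$.

Fix a band $B=[-\alpha,\beta]$ with $\alpha,\beta>0$, and let $\Lambda$ be the projection onto the frequencies in $B$. We extend $\Lambda$ to $\theta$ by letting $\Lambda^\perp\theta\in L^2(\mathbb R)$ have Fourier transform $1_{\mathbb R\setminus B}/(i\kappa)$. The Cauchy transform
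\begin{displaymath}
\Cy[f](\kappa)=\frac1{2\pi i}\int_B\frac{f(\zeta)}{\zeta-\kappa}\,d\zeta
\end{displaymath}
has boundary values $\Cy^\pm[f]$ from above and below, with $\Cy^+[f]-\Cy^-[f]=f$ on $B$. If $g\in\ran\Lambda$, then $1_+g$ has Fourier transform $\Cy^+[\hat g]$.

Following the classical treatment of singular integral equations on an arc \cite{Muskhelishvili53}, define for $|z|\le1$
\begin{equation}\label{eqX}
X_z=\exp\Cy\bigl[\log(1-ze^{i\zeta})\bigr]\ \text{ on }\mathbb C\setminus B,\qquad Y_z=X_z^-\ \text{ on }B,
\end{equation}
with the principal logarithm. Then $X_z^+=(1-ze^{i\kappa})Y_z$ on $B$.

\begin{lem}\label{lemFactor}
The function $Y_z$ extends holomorphically and without zeros to the strip $-\alpha<\operatorname{Re}\kappa<\beta$. The extension equals $X_z$ in the lower half of the strip, and is jointly continuous in $\kappa$ and $|z|\le1$. With an absolute constant $C$,
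\begin{align}
\label{eqYBound}|Y_z(\kappa)|^{\pm1}&\le C\bigl[\min(1,\alpha+\kappa)\min(1,\beta-\kappa)\bigr]^{-1/4},&&-\alpha<\kappa<\beta,\\
\label{eqXBound}|X_z(\kappa)|&\le\bigl[1+(\alpha+\beta)/\dist(\kappa,B)\bigr]^{1/4},&&\kappa\in\mathbb R\setminus B.
\end{align}
\end{lem}

\begin{proof}
For $\operatorname{Im}\kappa<0$, move the contour in~\eqref{eqX} to the vertical half-lines above the endpoints of $B$. This gives
\begin{equation}\label{eqVertical}
\log X_z(\kappa)=-\frac1{2\pi}\int_0^\infty\left[\frac{\log(1-ze^{-i\alpha-u})}{\alpha+\kappa-iu}+\frac{\log(1-ze^{i\beta-u})}{\beta-\kappa+iu}\right]du .
\end{equation}
The numerators are dominated by the integrable function $-\log(1-e^{-u})$. The formula therefore extends from $|z|<1$ to $|z|=1$, and provides the asserted extension in $\kappa$.

For real $\kappa$ in the strip, each of the two terms has, up to sign, the real part
\begin{displaymath}
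\frac1{2\pi}\int_0^\infty\frac{r\log|1-ce^{-u}|\pm u\arg(1-ce^{-u})}{r^2+u^2}\,du,
\end{displaymath}
where $|c|\le1$ and $r$ is the distance from $\kappa$ to the corresponding endpoint. This is uniformly bounded if $r\ge1$, and so is the contribution of $u\ge1$ for any $r$. Let $r,u<1$, and put $r'=|1-c|$. Since $1-ce^{-u}=(1-e^{-u})+e^{-u}(1-c)$ and $\operatorname{Re}(1-c)\ge0$,
\begin{displaymath}
|1-ce^{-u}|\asymp r'+u\ge(r'+r)\min(1,u/r),\qquad|\arg(1-ce^{-u})|\le\min(\pi/2,r'/u).
\end{displaymath}
The logarithm thus contributes at most $-\frac14\log(r'+r)+C$ in absolute value. Splitting the integral at $u=r'+r$ shows that the argument contributes at most $\frac14\log((r'+r)/r)+C$. These bounds add up to $\frac14\log(1/r)+C$, which proves~\eqref{eqYBound}.

Finally, for real $\kappa\notin B$, we have $\log|X_z(\kappa)|=\frac1{2\pi}\int_B\arg(1-ze^{i\zeta})(\zeta-\kappa)^{-1}d\zeta$. Since $|\arg(1-ze^{i\zeta})|\le\pi/2$, this gives~\eqref{eqXBound}.
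\end{proof}

We use two standard facts about Hardy spaces \cite{Duren70}. First, the Smirnov class of a half-plane is an algebra containing all outer functions, and its members with square-integrable boundary values lie in $H^2$. Second, a function holomorphic off $B$ that lies in $H^1+H^2$ of both half-planes is the Cauchy transform of its jump across $B$.

The function $1/\kappa$ is outer in each half-plane, and so is $X_z$, being the exponential of an $H^2$ function. Lemma~\ref{lemFactor} therefore gives $X_z-1\in H^2_\pm$. It also shows that
\begin{equation}\label{eqQ}
\hat q(\kappa)=-\frac{X_1^+(\kappa)}{i\kappa\,Y_1(0)},\qquad\hat q_-(\kappa)=\frac1{i\kappa}\left(\frac{X_1^-(\kappa)}{Y_1(0)}-1\right)
\end{equation}
define functions $q\in L^2(\mathbb R_+)$ and $q_-\in L^2(\mathbb R_-)$, because the singularities at $\kappa=0$ are removable. By~\eqref{eqYBound}--\eqref{eqVertical}, their norms are locally bounded in $(\alpha,\beta)$. They depend measurably on these parameters. On $B$, we have $\hat q=\hat\chi\,Y_1/Y_1(0)$.

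\subsection{Before the switch}

Without truncation, each measurement would remove the slab $\chi$ from the incoming wave $\theta$. The next lemma identifies $q$ as the corresponding object for the truncated problem.

\begin{lem}\label{lemIn}
For $0<\lambda<1$, let $f_\lambda=(\lambda\D-1)^{-1}(q-\chi)\in L^2(\mathbb R_+)$ and $u_\lambda=\theta+f_\lambda$. As $\lambda\to1$,
\begin{displaymath}
(\D-1)u_\lambda\to q\qquad\text{and}\qquad1_+\D\Lambda u_\lambda\to q
\end{displaymath}
in $L^2(\mathbb R)$. The norms of the left-hand sides are bounded uniformly in $\lambda$ and locally uniformly in $(\alpha,\beta)$.
\end{lem}

\begin{proof}
The multiplier $m_\lambda=(e^{i\kappa}-1)/(\lambda e^{i\kappa}-1)$ is bounded by $2$ and tends to $1$ almost everywhere. The Fourier transform of $(\D-1)u_\lambda$ is $\hat\chi+m_\lambda(\hat q-\hat\chi)$, which gives the first limit.

On $B$, we have $\hat q-\hat\chi=(e^{i\kappa}-1)\hat q_-$, so $\hat f_\lambda=m_\lambda\hat q_-$ there, and $\Lambda f_\lambda\to\Lambda q_-$. Hence $\D\Lambda u_\lambda=\Lambda u_\lambda+\Lambda(\D-1)u_\lambda$ differs from $\Lambda(\theta+q_-+q)$ by a term that tends to zero in $L^2$. Off $B$, \eqref{eqQ} gives $1/(i\kappa)+\hat q_-+\hat q=0$. Therefore $\Lambda(\theta+q_-+q)=\theta+q_-+q$, and the restriction of this function to $\mathbb R_+$ is $q$. The bounds follow from the same formulas.
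\end{proof}

\subsection{After the switch}

In the frame moving with the wave, $m$ further measurements on the right of the origin act on $\ran\Lambda$ as
\begin{displaymath}
\Omega_m=(\Lambda1_{\{s\ge-m\}})\cdots(\Lambda1_{\{s\ge-1\}}).
\end{displaymath}

\begin{lem}\label{lemOut}
The contractions $\Omega_m$ converge strongly on $\ran\Lambda$. The limit $g_*=\lim_m\Omega_m\Lambda q$ is given for almost every $\kappa\in B$ by
\begin{equation}\label{eqG}
\hat g_*(\kappa)=\frac{e^{-i\kappa}I(\kappa)}{Y_1(0)\,Y_z(\kappa)},\qquad I(\kappa)=\Cy^+[c\,Y_1Y_z](\kappa),\qquad z=e^{-i\kappa},
\end{equation}
where $c(\zeta)=e^{i\zeta}(e^{i\zeta}-1)/(i\zeta)$.
\end{lem}

\begin{proof}
Suppose first that $\hat g\in C_c^\infty(-\alpha,\beta)$. Put $g_m=\Omega_mg$ and $G_m=\D^mg_m$, so that $G_0=g$ and $G_{m+1}=\Lambda1_+\D G_m$. For $|z|<1$, let $V$ be the Cauchy transform of $\sum_{m\ge0}z^me^{i\kappa}\hat G_m$. On $B$,
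\begin{displaymath}
V^+=\sum_{m\ge0}z^m\hat G_{m+1},\qquad V^+-V^-=e^{i\kappa}\hat g+ze^{i\kappa}V^+ .
\end{displaymath}
It follows that $X_zV$ has jump $e^{i\kappa}\hat gY_z$ across $B$. It lies in $H^1+H^2$ of both half-planes, so it is the Cauchy transform of that jump. Thus, for almost every $\kappa\in B$ and all $|z|<1$,
\begin{equation}\label{eqGen}
\sum_{m\ge0}z^me^{i(m+1)\kappa}\hat g_{m+1}(\kappa)=\frac{N(\kappa,z)}{1-ze^{i\kappa}},\qquad N(\kappa,z)=\frac{\Cy^+[e^{i\zeta}\hat gY_z](\kappa)}{Y_z(\kappa)}.
\end{equation}

By Lemma~\ref{lemFactor}, the map $z\mapsto\hat gY_z$ is continuous from the closed unit disk into $C^1$. Hence $N(\kappa,\cdot)$ is continuous on that disk, and by~\eqref{eqYBound}, $\sup_z|N(\cdot,z)|\in L^2(B)$. Define
\begin{equation}\label{eqWave}
\hat g_\infty(\kappa)=e^{-i\kappa}N(\kappa,e^{-i\kappa})\,1_B(\kappa).
\end{equation}
Parseval's identity on the circle $|z|=\lambda$, applied to~\eqref{eqGen}, gives
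\begin{displaymath}
(1-\lambda^2)\sum_{m\ge0}\lambda^{2m}|\hat g_{m+1}(\kappa)-\hat g_\infty(\kappa)|^2=\int_0^{2\pi}\frac{1-\lambda^2}{|1-\lambda e^{i\vartheta}|^2}\bigl|N(\kappa,\lambda e^{i(\vartheta-\kappa)})-N(\kappa,e^{-i\kappa})\bigr|^2\frac{d\vartheta}{2\pi}.
\end{displaymath}
The right-hand side is a Poisson average, and tends to zero as $\lambda\to1$. Integrating over $B$ and using dominated convergence, we obtain $\liminf_m\|g_m-g_\infty\|=0$.

Now take any $\gamma$ with $\hat\gamma\in C_c^\infty(-\alpha,\beta)$ as a constant comparison vector in Lemma~\ref{lemCompare}. For $m'>m$,
\begin{displaymath}
\|g_{m'}-\gamma\|^2\le\|g_m-\gamma\|^2+\sum_{l>m}\|1_{\{s<-l\}}\gamma\|^2 .
\end{displaymath}
The last sum tends to zero as $m\to\infty$. Choosing $\gamma$ close to $g_\infty$ shows that $g_m\to g_\infty$. Strong convergence on $\ran\Lambda$ follows by density.

Finally, approximate $\Lambda q$ by multiplying $\hat q$ with smooth cutoffs that exhaust the interior of $B$. The functions $g_\infty$ converge to $g_*$ in $L^2$. The right-hand side of~\eqref{eqWave} converges at each interior $\kappa$, because $\hat qY_z\in L^1(B)$ by~\eqref{eqYBound}. This gives~\eqref{eqG}.
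\end{proof}

\subsection{The universal functions}

For the symmetric band $B=[-\epsilon,\epsilon]$, define
\begin{equation}\label{eqPW}
p(\epsilon)=\|q\|^2,\qquad w(\epsilon)=\|g_*\|^2 .
\end{equation}
Equations~\eqref{eqX}, \eqref{eqQ}, and~\eqref{eqG} express both by quadratures.

\begin{lem}\label{lemAsymp}
We have $w(\epsilon)>0$ for all $\epsilon>0$, and $\|\Lambda q\|^2\le\epsilon/2$ for $\epsilon<\pi$. Moreover, $w$ has the expansion in~\eqref{eqAsymp}.
\end{lem}

\begin{proof}
If $\operatorname{Im}\kappa<0$, then $z=e^{-i\kappa}$ lies in the open unit disk. By Lemma~\ref{lemFactor}, the function
\begin{displaymath}
c(\kappa)X_1(\kappa)X_z(\kappa)+\Cy[c\,Y_1Y_z](\kappa)
\end{displaymath}
is holomorphic in the lower half-plane, and extends continuously to $(-\epsilon,\epsilon)$ with boundary value $I$. As $\kappa\to-i\infty$, its first term is unbounded and its second tends to zero. The function is therefore not identically zero, and $I$ cannot vanish on the whole interval. Hence $w(\epsilon)>0$.

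Let $\epsilon<\pi$ and $z=e^{-i\kappa_0}$ with $|\kappa_0|<\epsilon$. On $B$, we have $\arg(1-ze^{i\zeta})=\frac12[\zeta-\kappa_0-\pi\sgn(\zeta-\kappa_0)]$. Inserting this into the Plemelj formula
\begin{displaymath}
\log|Y_z(\kappa)|=-\frac12\log|1-ze^{i\kappa}|+\frac1{2\pi}\,\mathrm{p.v.}\!\int_B\frac{\arg(1-ze^{i\zeta})}{\zeta-\kappa}\,d\zeta
\end{displaymath}
and integrating gives
\begin{equation}\label{eqModulus}
|Y_z(\kappa)|^2=\frac{|\kappa-\kappa_0|}{|1-e^{i(\kappa-\kappa_0)}|}\;\frac{e^{\epsilon/\pi}}{\sqrt{\epsilon^2-\kappa^2}}\left(\frac{\epsilon-\kappa}{\epsilon+\kappa}\right)^{(\kappa-\kappa_0)/2\pi}.
\end{equation}
Taking $\kappa_0=0$ shows that $|\hat q|^2\le\epsilon/\sqrt{\epsilon^2-\kappa^2}$ on $B$, so $\|\Lambda q\|^2\le\epsilon/2$. Evaluating~\eqref{eqModulus} at $\kappa=\kappa_0$, for both factors in the denominator of~\eqref{eqG}, gives
\begin{equation}\label{eqWFormula}
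w(\epsilon)=\frac{\epsilon\,e^{-2\epsilon/\pi}}{2\pi}\int_{-\epsilon}^\epsilon\sqrt{\epsilon^2-\kappa^2}\,|I(\kappa)|^2\,d\kappa .
\end{equation}

It remains to estimate $I$ for $\epsilon\le1/8$. Fix $|\kappa|<\epsilon$, and put $z=e^{-i\kappa}$, $H=X_1X_z$, and $\omega(\zeta)=(1-e^{i\zeta})(1-ze^{i\zeta})$. Since $H-1\in H^1+H^2$ in both half-planes,
\begin{displaymath}
H=1-\Cy[\Theta],\qquad\Theta=H^--H^+=(1-\omega)Y_1Y_z .
\end{displaymath}
Because $\omega(\kappa)=0$, we have $H^+(\kappa)=0$, that is, $\Cy^+[\Theta](\kappa)=1$. On the disk $|\zeta|\le1/4$ we have $|\omega|<1/2$. Hence $\tilde c=c/(1-\omega)$ and $\Psi(\zeta)=(\tilde c(\zeta)-\tilde c(\kappa))/(\zeta-\kappa)$ are holomorphic and uniformly bounded there. By Cauchy's formula and Fubini's theorem,
\begin{displaymath}
I(\kappa)=\Cy^+[\tilde c\,\Theta](\kappa)=c(\kappa)+\frac1{2\pi i}\int_B\Psi\Theta\,d\zeta=c(\kappa)+\frac1{2\pi i}\oint_{|\zeta|=1/4}\Psi\,(H-1)\,d\zeta .
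\end{displaymath}
The logarithms that define $X_1$ and $X_z$ have $L^1(B)$ norm $O(\epsilon\log\epsilon^{-1})$, so $H-1$ is of that order on the circle. Also $c(\kappa)=1+O(\epsilon)$. Thus $I=1+O(\epsilon\log\epsilon^{-1})$ uniformly, and the expansion follows from~\eqref{eqWFormula}.
\end{proof}

\section{\label{secDiscussion}Discussion}

The closest earlier work concerns arrival times of quantum particles under repeated position measurements, a problem that goes back to Allcock \cite{Allcock69}. For a free Schr\"odinger particle, Echanobe, del Campo, and Muga \cite{EchanobeEtAl08} and Halliwell and Yearsley \cite{HalliwellYearsley10} related such measurements approximately to an absorbing potential. In that approximation, reflection sets in when the measurement interval is shorter than the inverse energy of the particle. Reference~\cite{EchanobeEtAl08} also found that normalizing the small detected probability in the Zeno limit yields a kinetic energy density in place of the flux. That observation is a precursor of the reweighting in Theorem~\ref{thmCritical}(b). On lattices, first-detection statistics are known to depend on the product of the sampling period and the width of the energy band \cite{DharEtAl15,ThielEtAl18}.

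The present problem differs from these in two respects. First, the underlying transport is classical and has no Zeno effect, so the relevant energy scale belongs to the numerical cutoff. Second, a filter continues to measure after a detection, and its posterior is conditioned on all the later outcomes. This second stage changes the exponent: the weight retained at the switch is $\|\Lambda q\|^2\asymp\epsilon$ for small $\epsilon$, by~\eqref{eqModulus}, whereas the weight that survives is of order $\epsilon^3$.

Within the setting of Section~\ref{secSetup}, Theorem~\ref{thmConsistency} provides a remedy, which is to thin the observations until $R\,\Delta t$ is large. The circle experiments of Ref.~\cite{Giannakis19} have $R\omega\,\Delta t>100$, even in the case described there as frequent. Our results do not conflict with the accurate tracking found in those experiments.

The results have the following limits. The lower bounds are proved for linear flows and concern the first crossing. They show that a finite-time forecast can fail, and make no claim about loss of tracking at long times. The fourth-power law is an iterated limit, in which $\tau\to0$ after $R\to\infty$. The partition is fixed throughout. Finally, we treat the update $E_i\rho E_i$ of Ref.~\cite{Giannakis19}. Conditioning with $\sqrt{E_i}\,\rho\sqrt{E_i}$, as in the effect formalism of Ref.~\cite{FreemanEtAl23}, leads to a different crossing problem, which we have not solved.

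\section{\label{secConclusions}Conclusions}

We have determined how far the convergence of projective QMDA in the Fourier basis can be made uniform in the observation interval, for a fixed time window and transversally crossed bins. With $L$ modes on the $d$-torus, $o(L^{1/d})$ observations can be assimilated consistently for every smooth volume-preserving flow, and linear flows show that this rate is optimal. At the critical rate, and after a single crossing of a linear flow, the filter converges to a posterior with the wrong likelihood factor $w(\tau v_\perp)$. This factor can turn a nearly certain correct forecast into a nearly certain incorrect one. The spectral resolution and the observation rate should therefore be chosen together.

\appendix

\section{\label{appConsistency}Consistency below the critical rate}

\subsection{Localization}

Since $\sum_i\|P_j^i\psi\|^2=\|\psi\|^2$, the filter has the following \emph{contraction property}. Take any collection of partial records, none of which extends another. The squared norms of the vectors that they produce from $\psi$ add up to at most $\|\psi\|^2$. In particular, $a\mapsto(K_ya)_y$ is a linear contraction, and an error made at one stage cannot grow later.

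Call an open set $O\subset M$ \emph{regular} if there are $\nu\ge0$, bins $i_0,\ldots,i_\nu$, and smooth functions $t_1<\cdots<t_\nu$ on $O$ with nowhere vanishing gradients, such that the crossings of $x\in O$ are exactly the times $t_l(x)$, at which the trajectory passes from $M_{i_{l-1}}$ to a different bin $M_{i_l}$. If $\nu=0$, the trajectories stay in $M_{i_0}$. If $\nu\ge1$, we also require constants $0=T_0<\cdots<T_\nu=T$ such that $t_l(O)$ is relatively compact in $(T_{l-1},T_l)$.

By (T) and the implicit function theorem, almost every point has a regular neighborhood. Hence $1$ is an $L^2$ limit of finite sums of functions $a\in C_c^\infty(O)$, where the sets $O$ in each sum are regular and pairwise disjoint.

For a regular set, the $l$-th \emph{window} is $J_l=\{j:T_{l-1}<j\delta\le T_l\}$, with $0$ added to $J_1$. We set $y_{-1}=i_0$, so that a record with $y_0\ne i_0$ leaves the bin $i_0$ at $j=0$. When working in one window, we abbreviate
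\begin{displaymath}
J=J_l,\qquad t=t_l,\qquad i=i_{l-1},\qquad i'=i_l,\qquad s_j(x)=j-t(x)/\delta .
\end{displaymath}
For $j\in J$, the projections $P_j^i$ and $P_j^{i'}$ act on $L^2(O)$ as multiplication by $\theta(s_j)$ and $1_+(s_j)$. The \emph{waiting branch} is the sequence of vectors obtained by observing $i$ throughout the window. We denote by $\ell_j$ the part of it that is removed by $P_j^i$. All records that first leave $i$ at $j$ are generated contractively from $\ell_j$.

We need two elementary estimates. If $b\in L^1(O)$, and $\gamma$ is bounded and rapidly decreasing, then
\begin{equation}\label{eqAverage}
\sum_{j\in\mathbb Z}\left|\int b\,\gamma(s_j)\,d\mu-\Bigl(\int\gamma\,ds\Bigr)\int b\,\chi(s_j)\,d\mu\right|\to0 .
\end{equation}
To see this, push $b\,d\mu$ forward by $t$ to a density $\varrho\in L^1(\mathbb R)$. The sum is at most $C\|\varrho\|_{L^1}$, uniformly in $\delta$. It is $O(\delta)$ for $\varrho\in C_c^1$, because $\gamma-(\int\gamma)\chi$ has integral zero. Density then gives~\eqref{eqAverage}. Since $\sum_j\chi(s_j)=1$, it follows in particular that $\sum_j\int b\,\gamma(s_j)\,d\mu\to\int\gamma\,ds\int b\,d\mu$.

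The second estimate is nonstationary phase. Let $b\in C_c^\infty(O)$, and let $\varphi$ be smooth and real. If $|\nabla\varphi|<c$ on $\supp b$, the Fourier coefficients of $be^{i\varphi/\delta}$ with $|k|\ge c/\delta$ have absolute sum $O(\delta^\infty)$, meaning $O(\delta^m)$ for every $m$. If $|\nabla\varphi|>c$ on $\supp b$, the same holds for the coefficients with $|k|\le c/\delta$. Both statements follow by integration by parts, and are uniform over compact families of $b$ and $\varphi$.

\subsection{Proof of Theorem~\ref{thmConsistency}}

By linearity and contraction, it suffices to prove $\sum_y\|K_ya-1_{C_y}a\|^2\to0$ for $a\in C_c^\infty(O)$ with $O$ regular.

If $\nu=0$, every $P_j^{i_0}$ fixes $a$, and $\Pi_j^\perp a=O(\delta^\infty)$. The constant record therefore yields $a+o(1)$, and by contraction the other records are negligible. This argument only requires $R\delta$ to be bounded below.

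Let $\nu\ge1$ and $\eta>0$. Take $\gamma=\chi*\phi$, where $\phi\ge0$, $\int\phi=1$, and $\hat\phi\in C_c^\infty$. After rescaling $\phi$, we may assume that
\begin{equation}\label{eqGamma}
\|\gamma-\chi\|^2+\sum_{m\ge0}\|1_{\{s<-m\}}\gamma\|^2\le\eta^2 .
\end{equation}
Define the vector-valued functions
\begin{displaymath}
a_l=\Bigl(a\prod_{r=1}^l\gamma(j_r-t_r/\delta)\Bigr)_{j_1\in J_1,\ldots,j_l\in J_l},\qquad a_0=a.
\end{displaymath}
Assign each component to the partial record that passes from $i_{r-1}$ to $i_r$ at $j_r$ for $r\le l$, and assign zero to all other records. Since $\gamma\ge0$ and $\sum_j\gamma(j-s)=1$, the Euclidean norm satisfies $|a_l|\le|a|$ pointwise. We claim that the $l$-th window maps $b=a_{l-1}$ to $a_l$, with an error of norm at most $C\eta\|a\|+o(1)$, where $C$ is absolute.

\emph{Frequency localization.} Each component of $a_l$ is a superposition of waves $a\exp(i\sum_r\kappa_rt_r/\delta)$ with the $\kappa_r$ in a fixed compact set. The number of components is polynomial in $1/\delta$. By nonstationary phase, $U^{-j\delta}a_l$ is within $O(\delta^\infty)$ in the supremum norm of a trigonometric polynomial with wavenumbers at most $C_\gamma/\delta$, uniformly for $0\le j\le n$. The same holds for $b$. Eventually $C_\gamma/\delta\le R/2$, so $\Pi_j^\perp a_l=O(\delta^\infty)$.

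Let $a'\in C_c^\infty(O)$ equal $1$ on $\supp a$. The functions $U^{-j\delta}(a'\theta(s_{j'}))$ are uniformly bounded and have uniformly bounded variation. Any such function $g$ satisfies $\|g(\cdot+x')-g\|^2\le C|x'|$. Averaging over $|x'|\le1/R$ shows that its modes with $|k|>R/2$ have squared norm $O(1/R)$. Multiplying by the polynomial approximation of $U^{-j\delta}b$, we obtain
\begin{equation}\label{eqTail}
\|\Pi_j^\perp(b\,\theta(s_{j'}))\|^2\le C/R+O(\delta^\infty),
\end{equation}
uniformly in $j$ and $j'$.

\emph{The waiting branch.} Apply Lemma~\ref{lemCompare}, with a comparison vector that changes from $b\,\theta(s_{j-1})$ to $b\,\theta(s_j)$ at $P_j^i$, and is unchanged at each $\Pi_j$. It starts at $b$ and ends at $0$. Only the $\Pi_j$ have residuals, and by~\eqref{eqTail} their squared norms add up to $O(1/(R\delta))+O(\delta^\infty)$. Hence the waiting branch is $o(1)$ at the end of the window, and
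\begin{displaymath}
\sum_{j\in J}\|\ell_j-b\,\chi(s_j)\|^2\to0 .
\end{displaymath}
By~\eqref{eqAverage} and~\eqref{eqGamma}, we may replace the family $(\ell_j)$ by $(b\,\gamma(s_j))$, with error at most $\eta\|a\|+o(1)$.

\emph{After the switch.} For each $j$, apply Lemma~\ref{lemCompare} to the branch that observes $i'$ from $j$ to the end of the window, with the constant comparison vector $b\,\gamma(s_j)$. The residual of $P_{j+m}^{i'}$ is $b\,1_{\{s_j<-m\}}\gamma(s_j)$, and those of the spectral projections are $O(\delta^\infty)$. By~\eqref{eqAverage} and~\eqref{eqGamma}, the right-hand sides of~\eqref{eqCompare}, summed over $j$, are at most $\eta^2\|a\|^2+o(1)$. This bounds the squared error on these branches. The parts removed along them have total squared norm at most four times as large, again by~\eqref{eqCompare}, and all remaining records are generated from those parts. The claim follows.

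Finally, $(1_{C_y}a)_y$ is $a_\nu$ with $\chi$ in place of $\gamma$. Replacing one factor at a time shows that it differs from $a_\nu$ by at most $\nu\eta\|a\|+o(1)$. Since $\eta$ is arbitrary, \eqref{eqConsistency} follows. The trace-norm statement is a consequence of $\|\hat\rho_y-\rho_y\|_1\le4\|\psi_y-1_{C_y}\|/\mu(C_y)^{1/2}$.

It remains to treat $\mathcal R$. By~\eqref{eqConsistency}, $\varepsilon_n=\sum_y\bigl|\|\psi_y\|^2-\mu(C_y)\bigr|\to0$. Consider a collection of partial records such that every full record extends exactly one of them. Their squared norms add up to at most $1$, and each is at least the sum of the squared norms of its extensions. They are therefore within $2\varepsilon_n$ of the true probabilities in $\ell^1$. This remains true if the vectors are taken just before or just after a spectral projection.

Write each of the two conditional probabilities in $\mathcal R$ as the weight of $(y_0,\ldots,y_j)$ divided by the weight of $(y_0,\ldots,y_{j-1})$. Stopping at the first switch shows that the ratio of the numerators tends to $1$ in measure. Stopping at a fixed index shows that the denominators differ by at most $2\varepsilon_n$. Moreover,
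\begin{equation}\label{eqNested}
\mu\bigl\{x:\ \mu(y_0,\ldots,y_{j-1})\le\eta\text{ at the first switch }j\text{ of }y(x)\bigr\}\le S\eta,
\end{equation}
because for each bin the cylinders of the constant records are nested. Hence $\mathcal R\to1$ in measure. \qed

\section{\label{appCritical}Convergence at the critical rate}

Throughout this appendix, the flow is linear and $R\delta\to\tau\in(0,\infty)$.

\subsection{Profiles}

We use a form of strong two-scale convergence \cite{Nguetseng89,Allaire92}. Fix a regular set $O$, one of its windows, and a smooth real phase $\varphi$ with $|\nabla\varphi|<\tau$ on $O$. For each $x\in O$, the band
\begin{displaymath}
B(x)=\{\kappa\in\mathbb R:|\nabla\varphi(x)+\kappa\nabla t(x)|\le\tau\}
\end{displaymath}
is a compact interval with $0$ in its interior. The operators and functions of Section~\ref{secExact} are now taken in the variable $s$ on $L^2(O\times\mathbb R)$, with the band $B(x)$ at the point $x$.

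Let $\mathcal S$ be the span of the products $b(x)\gamma(s)$, where $b\in C_c^\infty(O)$ and $\gamma$ is bounded and rapidly decreasing. Let $\mathcal S_0$ be the subspace spanned by those with $\hat\gamma\in C_c^\infty$. Both are dense in $L^2(O\times\mathbb R)$. For a function $F$ on $O\times\mathbb R$, put
\begin{displaymath}
[F]_j(x)=e^{i\varphi(x)/\delta}F(x,s_j(x)),
\end{displaymath}
extended by zero outside $O$. Families $\xi=(\xi_j)_{j\in J}$ in $L^2(\mu)$ are given the norm $\|\xi\|^2=\sum_j\|\xi_j\|^2$. For $F\in\mathcal S$, the indices outside $J$, or within a bounded distance of its ends, contribute $O(\delta^\infty)$. Hence~\eqref{eqAverage} gives $\|[F]\|\to\|F\|$.

We say that a family $\xi$, depending on $n$, has \emph{profile} $F\in L^2(O\times\mathbb R)$ if for every $\eta>0$ there is $G\in\mathcal S$ with $\|F-G\|<\eta$ and $\limsup_n\|\xi-[G]\|<\eta$. Profiles are linear in $\xi$, and $\|\xi\|\to\|F\|$.

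\begin{lem}\label{lemProfile}
Suppose that $\xi$ has profile $F$.
\begin{enumerate}[(a), wide]
\item For every $f\in L^\infty(\mu)$,
\begin{displaymath}
\sum_{j\in J}\Bigl|\langle\xi_j,f\xi_j\rangle-\int_Of\,\|F(x,\cdot)\|^2\chi(s_j)\,d\mu\Bigr|\to0 .
\end{displaymath}
\item For fixed $m\ge0$, the families $(P_{j+m}^{i'}\xi_j)$ and $((1-P_{j+m}^i)\xi_j)$ have profile $1_{\{s\ge-m\}}F$. The projections for bins other than $i$ and $i'$ give profile $0$.
\item The family $(\Pi\xi_j)$ has profile $\Lambda F$.
\end{enumerate}
\end{lem}

\begin{proof}
By approximation, we may take $\xi=[F]$ with $F\in\mathcal S_0$. Part (a) is then~\eqref{eqAverage}, and (b) follows from the action of the projections on $L^2(O)$.

For (c), write $F^\kappa=\hat F(\cdot,\kappa)e^{i(\varphi+\kappa t)/\delta}$, so that $[F]_j=\frac1{2\pi}\int e^{-i\kappa j}F^\kappa\,d\kappa$. For $G\in\mathcal S_0$ and any bounded operator $K$ on $L^2(\mu)$, Parseval's identity for Fourier series gives
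\begin{equation}\label{eqParseval}
\sum_{j\in\mathbb Z}\langle[G]_j,K[F]_j\rangle=\frac1{2\pi}\sum_{l\in\mathbb Z}\int\langle G^{\kappa+2\pi l},KF^\kappa\rangle\,d\kappa .
\end{equation}
Only finitely many $l$ and a compact set of $\kappa$ contribute.

For each $x$, the equation $|\nabla\varphi+\kappa\nabla t|=\tau$ has two solutions $\kappa$. By Fubini's theorem, for almost every $\kappa$ it holds only on a null set of $x$. For such $\kappa$, approximate $\hat F(\cdot,\kappa)$ in $L^2$ by smooth functions supported away from that set. Nonstationary phase then gives $\Pi F^\kappa-1_{\{\kappa\in B(x)\}}F^\kappa\to0$ in $L^2(\mu)$.

Take $K=\Pi$ in~\eqref{eqParseval}. The terms with $l\ne0$ tend to zero by the Riemann--Lebesgue lemma, since $\nabla t\ne0$. Dominated convergence gives $\langle[G],\Pi[F]\rangle\to\langle G,\Lambda F\rangle$. As $\Pi$ and $\Lambda$ are orthogonal projections, expanding the square shows that $\|\Pi[F]-[G]\|\to\|\Lambda F-G\|$ for every $G\in\mathcal S_0$. This proves (c).
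\end{proof}

\begin{lem}\label{lemWait}
Start the window from $ae^{i\varphi/\delta}$, with $a\in C_c^\infty(O)$. Then the waiting branch tends to zero at the end of the window, and $(\ell_j)$ has profile $aq$.
\end{lem}

\begin{proof}
Let $\eta>0$. By Lemma~\ref{lemIn}, dominated convergence in $x$, and density, there is $f\in\mathcal S$, compactly supported in $O\times(0,\infty)$, such that $u=a\theta+f$ satisfies
\begin{equation}\label{eqQuasi}
\|(\D-1)u-aq\|<\eta,\qquad\|1_+\D\Lambda u-aq\|<\eta .
\end{equation}
Put $u_j=[u]_j$ and $d_j=u_{j-1}-u_j=[(\D-1)u]_j$. Then $P_j^id_j=0$. For large $n$, $u_j$ equals $ae^{i\varphi/\delta}$ just before the window, and vanishes at its end.

We first show that $(\Pi^\perp u_{j-1})$ has profile $\Lambda^\perp\D u$. Choose $\theta_0=\theta*\phi$, where $\int\phi=1$ and $\hat\phi\in C_c^\infty$ is supported in the interior of $B(x)$ for all $x\in\supp a$. Just before the window, $[a\theta_0]_j=ae^{i\varphi/\delta}+O(\delta^\infty)$. Its successive differences are superpositions of waves $ae^{i(\varphi+\kappa t)/\delta}$ with $\kappa\in\supp\hat\phi$. Nonstationary phase and telescoping give $\Pi^\perp[a\theta_0]_j=O(\delta^\infty)$ throughout the window. The remainder $u-a\theta_0$ lies in $\mathcal S$, and $\Lambda^\perp(u-a\theta_0)=\Lambda^\perp u$. The assertion now follows from Lemma~\ref{lemProfile}(c).

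Since $(1-P_j^i)u_{j-1}=[1_+\D u]_j$, it follows from Lemma~\ref{lemProfile}(b) that the family
\begin{displaymath}
\tilde\ell_j=(1-P_j^i)\Pi u_{j-1}
\end{displaymath}
has profile $1_+\D\Lambda u$.

Now apply Lemma~\ref{lemCompare} to the waiting branch, starting after its first projection $\Pi$. Use the comparison vectors
\begin{displaymath}
\Pi u_{j-1}\ \xrightarrow{\ P_j^i\ }\ \Pi u_{j-1}-d_j\ \xrightarrow{\ \Pi\ }\ \Pi u_j .
\end{displaymath}
They satisfy the hypothesis of that lemma, the initial error is zero, and the last of them is zero. The projections $\Pi$ have no residual, and the residual of $P_j^i$ is $\tilde\ell_j-d_j$. If $\psi$ is the final vector of the waiting branch, \eqref{eqCompare} and~\eqref{eqQuasi} give
\begin{displaymath}
\limsup_n\bigl(\|\psi\|^2+\|\ell-\tilde\ell\|^2\bigr)\le\|1_+\D\Lambda u-(\D-1)u\|^2<4\eta^2 .
\end{displaymath}
The profile of $\tilde\ell$ is within $\eta$ of $aq$, and $\eta$ is arbitrary.
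\end{proof}

One step of the waiting branch lowers its squared norm by exactly
\begin{equation}\label{eqLoss}
\|\ell_j\|^2+\|\Pi^\perp\ell_j\|^2 .
\end{equation}
Apply Lemmas~\ref{lemProfile} and~\ref{lemWait} to a unit-speed rotation of the circle, with $\varphi=0$ and $\tau=\epsilon$. The whole initial norm is lost during the window. For every band $[-\epsilon,\epsilon]$, we therefore have
\begin{equation}\label{eqFlux}
\|q\|^2+\|\Lambda^\perp q\|^2=1,\qquad\text{that is,}\qquad2p(\epsilon)-1=\|\Lambda q\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thmCritical}}

In the first window we take $\varphi=0$, so that $B(x)=[-\tau v_\perp,\tau v_\perp]$.

\emph{Part (a).} Start the filter from $a\in C_c^\infty(O)$, with $O$ regular. If $\nu=0$, all nonconstant records are negligible, as shown in Appendix~\ref{appConsistency}. If $\nu\ge1$, Lemmas~\ref{lemProfile} and~\ref{lemWait} show that the only first switches that are not negligible go from $i_0$ to $i_1$ in the first window. The corresponding vectors $P_j^{i_1}\ell_j$ have profile $aq$.

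For a finite sum of such $a$ with disjoint sets $O$, the approximating families $[G]$ have disjoint supports. There are thus no cross terms in the limit. By contraction, the conclusion of Lemma~\ref{lemProfile}(a) passes from these sums to the initial vector $1$.

To state that conclusion, let $\psi_j^i$ be the vector produced from $1$ by the record $y_0=\cdots=y_j=i$. For $i\ne i'$ and $j\ge1$, let $A_{ii'j}\subseteq A^+$ be the set on which $i_0=i$, $i_1=i'$, and $(j-1)\delta<t_1\le j\delta$. We have shown that
\begin{equation}\label{eqNumerator}
\sum_{i\ne i'}\sum_{j=1}^n\Bigl|\|P_j^{i'}\psi_{j-1}^i\|^2-\int_{A_{ii'j}}p(\tau v_\perp)\,d\mu\Bigr|\to0 .
\end{equation}
The same argument, with~\eqref{eqFlux}, shows that the losses~\eqref{eqLoss} approach $\sum_{i'}\mu(A_{ii'j})$ in $\ell^1$ over $j$. Also $\|\psi_0^i\|^2\to\mu(M_i)$, and the first switch follows the first crossing outside a set of vanishing measure. Hence
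\begin{displaymath}
\max_{i,j}\bigl|\|\psi_j^i\|^2-\mu(y_0=\cdots=y_j=i)\bigr|\to0 .
\end{displaymath}
By~\eqref{eqNested}, the ratio of the denominators of the two conditional probabilities in $\mathcal R$ tends to $1$ in measure. By~\eqref{eqNumerator}, the ratio of the numerators approaches, in measure on $A^+$, the conditional expectation of $p(\tau v_\perp)$ given the partition $\{A_{ii'j}\}$. This partition records $\mk$ with $t_1$ rounded to a grid of mesh $\delta$. The conditional expectation therefore converges in $L^1$ to $\mathbb E_{A^+}(p(\tau v_\perp)\mid\mk)$, which proves (a).

\emph{Part (b).} Again let $a\in C_c^\infty(O)$, with $\nu\ge1$. Let $\xi_j$ be the vector at the end of the first window for the record that passes from $i_0$ to $i_1$ at $j$, and then remains in $i_1$. We claim that $\xi$ has profile $ag_*$.

By Lemmas~\ref{lemProfile} and~\ref{lemWait}, the vectors obtained $m$ observations after the switch have profile $a\,\Omega_m\Lambda q$, for each fixed $m$. These profiles converge to $ag_*$ by Lemma~\ref{lemOut} and dominated convergence. Given $\eta>0$, choose $G\in\mathcal S_0$ with $\|G-ag_*\|<\eta$, such that $\hat G$ is compactly supported in the open set $\{(x,\kappa):|\kappa|<\tau v_\perp(x)\}$. Then $\Pi^\perp[G]_j=O(\delta^\infty)$, uniformly in $j$. Next choose $m$ such that
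\begin{displaymath}
\|a\,\Omega_m\Lambda q-G\|<2\eta,\qquad\sum_{l>m}\|1_{\{s<-l\}}G\|^2<\eta^2 .
\end{displaymath}
Apply Lemma~\ref{lemCompare} from observation $j+m$ to the end of the window, with the constant comparison vector $[G]_j$. Summing over $j$ and using~\eqref{eqAverage} gives $\limsup_n\|\xi-[G]\|^2\le5\eta^2$. The last $m$ indices of the window are negligible, because $(\ell_j)$ has a profile. This proves the claim.

We now account for all full records with exactly one switch. Those that do not pass from $i_0$ to $i_1$ in the first window are negligible, by Lemmas~\ref{lemProfile} and~\ref{lemWait}. If $\nu=1$, the others are described by the claim.

If $\nu\ge2$, the others must observe $i_1$ throughout the second window. Let $K$ be the product of projections along that waiting branch, which does not depend on $j$. For each $\kappa$, apply Lemma~\ref{lemWait} to the second window, with the phase $\varphi=\kappa t_1$ and the amplitude $\hat G(\cdot,\kappa)$, on the open subset of $O$ where $|\kappa\nabla t_1|<\tau$. It gives $KG^\kappa\to0$. By~\eqref{eqParseval} for $K^*K$ and dominated convergence, $\sum_j\|K[G]_j\|^2\to0$. Since $\eta$ is arbitrary, $\sum_j\|K\xi_j\|^2\to0$.

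Thus only regular sets with $\nu=1$ contribute to records with one switch. Passing to the initial vector $1$ as in part (a), we obtain from Lemma~\ref{lemProfile}(a)
\begin{equation}\label{eqWeights}
\sum_{y\text{ with one switch}}\Bigl|\langle\psi_y,f\psi_y\rangle-\int_{A\cap C_y}f\,w(\tau v_\perp)\,d\mu\Bigr|\to0 .
\end{equation}
Every point of $A$, outside a null set, has a record with one switch. It follows that $\langle\psi_y,f\psi_y\rangle/\mu(A\cap C_y)$, evaluated at $y=y(x)$, converges in $L^1(A)$ to $\mathbb E_A(f\,w(\tau v_\perp)\mid\mk)$. For $f=1$ the limit is positive almost everywhere, by Lemma~\ref{lemAsymp}. Dividing gives~\eqref{eqTilt}.

\emph{Part (c).} By~\eqref{eqQ}, neither $\Lambda q$ nor $\Lambda^\perp q$ vanishes, so~\eqref{eqFlux} gives $1/2<p<1$. Since the $\Omega_m$ are contractions, $w\le\|\Lambda q\|^2=2p-1$. The positivity of $w$ and both expansions in~\eqref{eqAsymp} follow from Lemma~\ref{lemAsymp} and~\eqref{eqFlux}.

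Finally, consider a unit-speed circle rotation with $\mu(A)>0$. By~\eqref{eqWeights}, the total squared norm of the records with one switch tends to $w(\tau)\mu(A)$ when $R\delta\to\tau$. By Theorem~\ref{thmConsistency}, it tends to $\mu(A)$ along every sequence with $n\to\infty$ and $R\delta\to\infty$. A diagonal argument gives $w(\tau)\to1$ as $\tau\to\infty$. Then $w\le2p-1<1$ gives $p(\tau)\to1$. \qed

\begin{thebibliography}{99}

\bibitem{Giannakis19} D. Giannakis, Quantum mechanics and data assimilation, Phys. Rev. E \textbf{100}, 032207 (2019), arXiv:1903.00612.

\bibitem{FreemanEtAl23} D. C. Freeman, D. Giannakis, B. Mintz, A. Ourmazd, and J. Slawinska, Data assimilation in operator algebras, Proc. Natl. Acad. Sci. USA \textbf{120}, e2211115120 (2023), arXiv:2206.13659.

\bibitem{FreemanEtAl24} D. C. Freeman, D. Giannakis, and J. Slawinska, Quantum mechanics for closure of dynamical systems, arXiv:2208.03390.

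\bibitem{GiannakisMontgomery26} D. Giannakis and M. Montgomery, Koopman and transfer operator techniques from the perspective of quantum theory, arXiv:2603.20102.

\bibitem{DonnoEtAl26} E. Donno, G. Conti, P. Oddo, S. Gualdi, L. Mainetti, and G. Aloisio, From classical to quantum-mechanical data assimilation: A comparison between DATO and QMDA, arXiv:2605.04881.

\bibitem{MisraSudarshan77} B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. \textbf{18}, 756 (1977).

\bibitem{Gao15} J. Gao, Quantum union bounds for sequential projective measurements, Phys. Rev. A \textbf{92}, 052331 (2015).

\bibitem{Muskhelishvili53} N. I. Muskhelishvili, \emph{Singular Integral Equations} (Noordhoff, Groningen, 1953).

\bibitem{Duren70} P. L. Duren, \emph{Theory of $H^p$ Spaces} (Academic Press, New York, 1970).

\bibitem{Allcock69} G. R. Allcock, The time of arrival in quantum mechanics II. The individual measurement, Ann. Phys. (N.Y.) \textbf{53}, 286 (1969).

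\bibitem{EchanobeEtAl08} J. Echanobe, A. del Campo, and J. G. Muga, Disclosing hidden information in the quantum Zeno effect: Pulsed measurement of the quantum time of arrival, Phys. Rev. A \textbf{77}, 032112 (2008), arXiv:0712.0670.

\bibitem{HalliwellYearsley10} J. J. Halliwell and J. M. Yearsley, On the relationship between complex potentials and strings of projection operators, J. Phys. A \textbf{43}, 445303 (2010), arXiv:1006.4788.

\bibitem{DharEtAl15} S. Dhar, S. Dasgupta, A. Dhar, and D. Sen, Detection of a quantum particle on a lattice under repeated projective measurements, Phys. Rev. A \textbf{91}, 062115 (2015), arXiv:1410.8701.

\bibitem{ThielEtAl18} F. Thiel, E. Barkai, and D. A. Kessler, First detected arrival of a quantum walker on an infinite line, Phys. Rev. Lett. \textbf{120}, 040502 (2018), arXiv:1706.05168.

\bibitem{Nguetseng89} G. Nguetseng, A general convergence result for a functional related to the theory of homogenization, SIAM J. Math. Anal. \textbf{20}, 608 (1989).

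\bibitem{Allaire92} G. Allaire, Homogenization and two-scale convergence, SIAM J. Math. Anal. \textbf{23}, 1482 (1992).

\end{thebibliography}

\end{document}
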